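# A Sharp Impulse Threshold for the Double Bracket Flow With $n!$ Local Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the gradient flow $\dot H=[H,[H,D(H)]]$ on real symmetric matrices with $n$ fixed distinct eigenvalues, where $D(H)$ is the diagonal part of $H$. We ask how large an instantaneous rotation must be to move the system from one of its $n!$ stable equilibria into the region of attraction of another. The escape threshold is exactly $\pi/4$, for every $n$ and every such spectrum. Suppose in addition that disjoint sets of eigenvalues have different means. Then at least $2^n-n-1$ other regions lie at exactly this distance, although only $n-1$ are adjacent. For every $n$ and $\varepsilon>0$, we give spectra for which a single impulse of size less than $\pi/4+\varepsilon$ can reach any of the $n!$ regions. For spectra made of two tight clusters of equal size, some regions require an impulse of order at least $n^{1/4}$. As an application, we find the cheapest transition of the associated optimal control problem for every time horizon.

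## I. Introduction

Double bracket flows sort and diagonalize by steepest ascent [1]. The flow considered here, which also appears in [2], [3], has a stable equilibrium for each ordering of the eigenvalues. This makes it a test case for transitions among many local maxima, and for Markov models of such transitions like the one in [4].

Chen [5] determined which regions of attraction of this flow share a boundary of co-dimension one. Each region has $n-1$ such neighbors, obtained by exchanging consecutive eigenvalues. That paper closes with questions about impulsive control. It asks in which directions an impulse can leave a region and how a target can be reached most cheaply, and it relates these questions to paths through adjacent neighbors.

We measure an impulse so that a plane rotation has size equal to its angle, and prove the following.

- For distinct eigenvalues, impulses of total size less than $\pi/4$ cannot leave a region of attraction from its equilibrium. A single impulse of size $\pi/4$ leaves it if and only if it rotates a coordinate plane (Theorem 3).
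- For strongly disjoint spectra (defined in Section II) whose two extreme eigenvalues dominate the rest, *every* region is within $\pi/4+\varepsilon$ of *every* stable equilibrium (Theorem 6).
- For all strongly disjoint spectra, at least $2^n-n-1$ regions are at distance exactly $\pi/4$. Under two further linear inequalities on the spectrum, at least $2(n-1)!-1$ are (Theorem 8).
- Some condition on the spectrum is needed for a bound independent of $n$ (Theorem 9).

So the adjacency criterion cannot be strengthened into a restriction on what an impulse can reach. Reversing the order of the eigenvalues through adjacent equilibria takes impulses of total size at least $\binom n2\pi/4$. For the spectra of Theorem 6, one impulse barely above the escape threshold suffices.

The closest quantitative result we know is due to Li and Feng [6], for a discretization of the flow. Their non-escape domain lies in $\{\|H-D(H)\|_F<g/2\}$, where $g$ is the smallest spectral gap. The largest ball about an equilibrium in that set has radius of order $g/(\lambda_n-\lambda_1)\le 1/(n-1)$. The radius obtained here is exact and depends on neither the gaps nor the dimension.

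Several of our tools are classical. The angle $\pi/4$ is familiar from the Davis–Kahan $\sin2\theta$ theorem [7]. Avoiding stable manifolds of high co-dimension is standard for the squared norm of a moment map [8]; see [9] for real flag manifolds. The chain of plane rotations in Section V is of the kind used by Bendel and Mickey [10], and the degree argument is in the spirit of the Knaster–Kuratowski–Mazurkiewicz lemma.

Section II fixes notation and Section III computes the escape radius. Section IV develops a covering criterion, which Section V applies to find the targets of a single impulse. Section VI treats spectra with a wide gap. The last section returns to the stochastic flow.

## II. Isospectral manifold and impulses

This section defines the distance we study and recalls what we need about equilibria.

Let $n\ge2$, let $\Lambda=\{\lambda_1<\dots<\lambda_n\}$, and put $g=\min_k(\lambda_{k+1}-\lambda_k)$. Let $Sym(\Lambda)$ be the manifold of real symmetric matrices with spectrum $\Lambda$. As in [5], $\Lambda$ is **strongly disjoint** if any two disjoint nonempty subsets have different means. This condition is open and dense, and subsets inherit it.

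Write $d(H)\in\mathbb R^n$ for the vector of diagonal entries, and set
$$\Psi(H)=\tfrac12|d(H)|^2,\qquad \Gamma(H)=[D(H),H].$$
The flow $\varphi_t$ is defined by $\dot H=[\Gamma(H),H]$. On symmetric matrices we use the Frobenius product $(\cdot,\cdot)$ and norm $\|\cdot\|$. On skew symmetric matrices we use $\langle\Omega,\Omega'\rangle=\sum_{i<j}\Omega_{ij}\Omega'_{ij}$ and its norm $|\cdot|$. Along any curve with $\dot H=[V,H]$ and $V$ skew symmetric,
$$\dot\Psi=2\langle V,\Gamma(H)\rangle .\tag{1}$$

An **impulse** of **size** $|\Omega|$ replaces $H$ by $e^\Omega He^{-\Omega}$. The least size needed to pass from $H$ to $H'$ is denoted by $\operatorname{dist}(H,H')$. It is the Riemannian distance of the normal metric of [5], divided by $\sqrt2$, and the geodesics are the curves $e^{t\Omega}He^{-t\Omega}$.

Let $s_\sigma=\operatorname{diag}(\lambda_{\sigma(1)},\dots,\lambda_{\sigma(n)})$, and let $W_\sigma$ be its region of attraction, which is open. We study
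$$\rho(\sigma,\tau)=\operatorname{dist}(s_\sigma,W_\tau),$$
the infimum of the sizes of the impulses that send $s_\sigma$ into $W_\tau$. Conjugation by a permutation matrix preserves the flow and the distance. We may therefore always start from $s=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.

**Fact 1** ([5, Sections IV and V]). *Let $\Lambda$ be strongly disjoint. Then $\Psi$ is a Morse–Bott function. Up to a permutation, every equilibrium is block-diagonal, and each block is irreducible with constant diagonal. Let $n_1,\dots,n_p$ be the block sizes, and let $m_i$ be the mean eigenvalue of the block containing $\lambda_i$. The co-index, which is the number of positive eigenvalues of the Hessian, equals*
$$\sum_{l}(n_l-1)+\#\{i<j:\ m_i>m_j\}.\tag{2}$$
*At a matrix with constant diagonal, $d$ is a submersion into the hyperplane $\mathcal A=\{\sum d_i=\sum\lambda_i\}$.*

For a Morse–Bott function on a compact manifold, every gradient trajectory converges. The stable manifold of a critical manifold is an immersed submanifold whose co-dimension is the co-index [11]. We also use transversality and degree mod 2 as in [12].

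## III. The escape radius

In this section the eigenvalues need only be distinct. We show that the distance to $s$ is a Lyapunov function on the ball of radius $\pi/4$.

**Lemma 2.** *Let $H=e^\Omega se^{-\Omega}$ with $0<r=|\Omega|\le\pi/4$. Then*
$$-\langle\Omega,\Gamma(H)\rangle\ \ge\ \frac{g^2r}{4}\sin4r.\tag{3}$$
*If the left side vanishes, then $e^\Omega$ is a rotation by $\pm\pi/4$ in a coordinate plane.*

*Proof.* The operator $A=[\Omega,\cdot\,]$ on symmetric matrices is skew-adjoint. Its norm is at most $a:=2\|\Omega\|_{op}\le2r\le\pi/2$. The matrix $z=As$ has zero diagonal, and $\|z\|^2\ge2g^2r^2$. For $0\le t\le1$, the spectral theorem gives
$$(e^{tA}z,z)\ge\cos(at)\,\|z\|^2\ge0 .$$
Since $e^{tA}$ is an isometry and $z$ is orthogonal to all diagonal matrices, it follows that
$$\|D(e^{tA}z)\|\le\sin(at)\,\|z\| .$$

Now $H=s+\int_0^1e^{tA}z\,dt$ and $[\Omega,H]=e^Az$. Also $\Psi(H)$ differs from $-\frac12\|H-D(H)\|^2$ by a constant. So (1) gives
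$$-2\langle\Omega,\Gamma(H)\rangle=\big(H-D(H),\,e^Az\big)=\int_0^1u(t)\,dt,$$
where
$$u(t)=(e^{tA}z,e^Az)-\big(D(e^{tA}z),D(e^Az)\big).$$
The two estimates above yield
$$u(t)\ge\big(\cos(a-at)-\sin(at)\sin a\big)\|z\|^2=\cos(at)\cos a\,\|z\|^2.\tag{4}$$
Integrating, and using that $(\sin x)/x$ decreases on $[0,\pi]$, we get
$$-2\langle\Omega,\Gamma(H)\rangle\ge\frac{\sin2a}{2a}\|z\|^2\ge\frac{\sin4r}{4r}\,2g^2r^2 .$$
This is (3).

Suppose the left side vanishes. Then $a=\pi/2$, so $\|\Omega\|_{op}=|\Omega|=\pi/4$ and $e^\Omega$ rotates a single plane $\Pi$. By (4), $u\equiv0$.

The eigenvalues of $A$ lie in $\{0,\pm i\pi/4,\pm i\pi/2\}$. The last pair belongs to the space $Y$ of traceless symmetric matrices supported on $\Pi$. From $u(0)=(z,e^Az)=0$ we get $z\in Y$, and hence $e^Az\in Y$. From $u(1)=0$ we get that $e^Az$ is diagonal. A nonzero element of $Y$ has range $\Pi$, so $\Pi$ is a coordinate plane. ∎

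**Theorem 3 (Escape radius).** *Let the eigenvalues be distinct.*

*(a) The open ball of radius $\pi/4$ about $s_\sigma$ lies in $W_\sigma$. For $H$ in this ball, $r(t)=\operatorname{dist}(\varphi_t(H),s_\sigma)$ satisfies*
$$\tan 2r(t)\le e^{-g^2t}\tan2r(0).$$
*In particular, $\rho(\sigma,\tau)\ge\pi/4$ for $\tau\ne\sigma$. Impulses of total size less than $\pi/4$, applied at arbitrary times, cannot take the system from $s_\sigma$ out of $W_\sigma$.*

*(b) An impulse of size $\pi/4$ takes $s_\sigma$ out of $W_\sigma$ if and only if it rotates a coordinate plane.*

*Proof.* Write $\varphi_t(H)=Qs_\sigma Q^T$, where $\dot Q=\Gamma Q$ and $Q(0)=e^{\Omega(0)}$. We can write $Q=e^{\Omega(t)}$ smoothly as long as $|\Omega|<\pi$. Then
$$\Gamma=\dot QQ^T=\int_0^1e^{x\Omega}\dot\Omega e^{-x\Omega}dx,$$
so $\langle\Omega,\dot\Omega\rangle=\langle\Omega,\Gamma\rangle$. By (3),
$$\frac{d}{dt}\log\tan2|\Omega|\le-g^2\qquad\text{while }0<|\Omega|<\pi/4 .$$
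Choosing $|\Omega(0)|=r(0)$ gives the decay estimate. Within the ball, the flow does not increase the distance to $s_\sigma$, and an impulse increases it by at most its size. This proves (a).

Let $|\Omega(0)|=\pi/4$. If the impulse does not rotate a coordinate plane, Lemma 2 shows that the trajectory enters the open ball at once. If it does, it produces a non-diagonal equilibrium, which is not in $W_\sigma$. ∎

## IV. Faces of the polytope and a covering criterion

In this section $\Lambda$ is strongly disjoint. We give a condition under which an open set meets many regions of attraction at once.

The image $C=d(Sym(\Lambda))$ is the convex hull of the points $d(s_\sigma)$ [13]. Interiors are taken in $\mathcal A$. For a set $I$ of $k$ positions, put
$$\delta_I(d)=\sum_{i\in I}d_i-\sum_{i\le k}\lambda_i,\qquad \delta_k=\min_{|I|=k}\delta_I .$$
Then $C$ is given in $\mathcal A$ by $\delta_1,\dots,\delta_{n-1}\ge0$, and its interior by the strict inequalities.

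A face of $C$ is specified by a set $J\subset\{1,\dots,n-1\}$ and nested sets $I_k$ with $|I_k|=k$ for $k\notin J$:
$$F=\{d\in C:\ \delta_{I_k}(d)=0\text{ for all }k\notin J\}.$$
It has dimension $|J|$. The sets $I_k$ divide the positions into blocks and assign a run of consecutive eigenvalues to each block. The vertices of $F$ are the arrangements that respect this assignment.

The **center** $\beta_F$ equals, on each block, the mean of the assigned eigenvalues. It satisfies $\delta_k(\beta_F)>0$ for $k\in J$.

**Lemma 4.** *(a) Each $\delta_k$ is nonincreasing along the flow. So is each $\delta_I$ whenever $\delta_I<g/2$.*

*(b) Let $A_J$ be the set of initial conditions for which $\lim_{t\to\infty}\delta_k>0$ for all $k\in J$. Then $A_J$ is a finite union of immersed submanifolds of co-dimension at least $|J|$.*

*Proof.* We have $\dot d_i=2\sum_jh_{ij}^2(d_i-d_j)$, and so
$$\dot\delta_I=2\sum_{i\in I,\,j\notin I}h_{ij}^2(d_i-d_j).$$
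This is nonpositive when $I$ carries the $k$ smallest entries, which proves the first claim. For $i\in I$ and $j\notin I$, the inequalities $\delta_{I\setminus\{i\}}\ge0$ and $\delta_{I\cup\{j\}}\ge0$ give $d_i\le\lambda_k+\delta_I$ and $d_j\ge\lambda_{k+1}-\delta_I$. This proves the second claim.

Each $\delta_k$ is constant on a critical manifold. For (b), it therefore suffices to show that the co-index of an equilibrium is at least the number of $k$ with $\delta_k>0$.

Form a graph on $\{1,\dots,n\}$ by joining $i<j$ when $m_i\ge m_j$, and let $c$ be its number of components. Replacing the clique on each block of the equilibrium by a spanning tree leaves the components unchanged. The resulting number of edges is (2), so the co-index is at least $n-c$.

If $i<l<j$ and $m_i\ge m_j$, then $m_i\ge m_l$ or $m_l\ge m_j$. Hence the components are intervals. If $k<n$ is the right end of a component, then $\lambda_1,\dots,\lambda_k$ is the spectrum of a union of blocks, and so $\delta_k=0$. Thus at most $n-c$ of the $\delta_k$ are positive. ∎

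We say that an open set $U\subset Sym(\Lambda)$ **covers** an open set $G\subset\operatorname{int}C$ if the following holds. For every compact $L\subset G$, there are $t\ge0$, an $(n-1)$-dimensional box $O$ and a smooth map $f:O\to\varphi_t(U)$ such that

- $d(f(\partial O))$ misses $L$, and
- $d\circ f$ has degree one mod 2 at every point of $L$.

**Theorem 5 (Covering criterion).** *Let $\Lambda$ be strongly disjoint, let $F$ be a face of $C$ (possibly $C$ itself), and let $B$ be an open ball about $\beta_F$. If $U$ covers $B\cap\operatorname{int}C$, then $U$ meets $W_\tau$ for every vertex $d(s_\tau)$ of $F$.*

*Proof.* Put $v=d(s_\tau)$ and $\beta=\beta_F$. Comparing Frobenius norms shows that $s_\tau$ is the only matrix in $Sym(\Lambda)$ with diagonal $v$. By compactness, $v$ has a neighborhood $N_v$ with $d^{-1}(N_v)\subset W_\tau$. It suffices to find a trajectory from $U$ whose diagonal enters $N_v$. This is immediate if $F=\{v\}$, so assume $J\neq\varnothing$.

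*Step 1: an invariant neighborhood of the face.* Let $V$ be the space of vectors with zero sum on each block of $F$, and let $P$ be the orthogonal projection onto $V$. On $F$ we have $d=\beta+Pd$. Choose $\kappa>0$ such that the sphere
$$\Sigma_0=\{\beta+x:\ x\in V,\ |x|=\kappa\}$$
lies in $B\cap F$. For $0<\gamma<g/2$, put
$$F_\gamma=\{d\in C:\ \delta_{I_k}(d)\le\gamma\text{ for all }k\notin J\}.$$
By Lemma 4(a), $d^{-1}(F_\gamma)$ is forward invariant. Fix $\gamma$ so small that:

(i) $\big||d-Pd|^2-|\beta|^2\big|<\kappa^2/8$ on $F_\gamma$;

(ii) every $d\in F_\gamma$ with $Pd\in[0,\infty)Pv$ and $\min_{k\in J}\delta_k(d)\le\gamma$ lies in $N_v$.

To justify (ii), note that the sets in question are compact and decrease as $\gamma\downarrow0$. Their intersection consists of the points of the segment $[\beta,v]$ at which $\min_{k\in J}\delta_k=0$. Each such $\delta_k$ is concave, nonnegative and positive at $\beta$, so the only such point is $v$.

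*Step 2: a cycle winding around the center.* Contract $\Sigma_0$ slightly toward the center of $C$. This gives a sphere $\Sigma$ in the interior of
$$B\cap F_\gamma\cap\{|Pd|>\kappa/2\}.$$
Let $L$ be a compact neighborhood of $\Sigma$ in that interior, and let $f:O\to\varphi_{t_0}(U)$ be the map that the hypothesis provides.

After a small translation of $\Sigma$, the map $d\circ f$ is transverse to $\Sigma$. Then $N=(d\circ f)^{-1}(\Sigma)$ is a compact manifold without boundary, of dimension $|J|-1$, and it maps to $\Sigma$ with odd degree. Put $h=f|_N$. The map $Pd(h)/|Pd(h)|$ from $N$ to the unit sphere of $V$ has odd degree. When $|J|=1$, this means that each of the two points of the sphere has an odd number of preimages.

Conjugating $h$ by a fixed $R\in SO(n)$ near the identity preserves this degree. It also keeps $h(N)$ in $\varphi_{t_0}(U)$, with $d\in F_\gamma$ and $|Pd|>\kappa/2$. The group acts transitively and $\dim N<|J|$. So by Lemma 4(b) and parametric transversality, we may assume that $h(N)$ misses $A_J$.

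*Step 3: the flow expands the cycle.* Along a trajectory from $h(N)$, the diagonal stays in $F_\gamma$ and $|d|$ is nondecreasing. By (i),
$$|Pd(t)|^2\ \ge\ |d(0)|^2-|d(t)-Pd(t)|^2\ >\ |Pd(0)|^2-\kappa^2/4\ >\ 0 .$$
Hence $Pd(\varphi_th)/|Pd(\varphi_th)|$ has odd degree, and is onto, for every $t\ge0$.

Since $h(N)$ misses $A_J$, the continuous functions $\min_{k\in J}\delta_k(d(\varphi_th))$ decrease to zero on $N$. By Dini's theorem they do so uniformly. For large $t$, a point of $N$ sent to $Pv/|Pv|$ therefore satisfies the hypotheses of (ii), and its diagonal lies in $N_v$. ∎

## V. Application of the covering criterion to a single impulse

We now show how much becomes reachable at the threshold of Theorem 3, or just above it. Both constructions use one computation. If $h_{ij}=0$, a rotation by $\theta$ in the plane $(i,j)$ acts on the diagonal by
$$h_{ii}\mapsto h_{ii}+(h_{jj}-h_{ii})\sin^2\theta,\qquad h_{jj}\mapsto h_{jj}-(h_{jj}-h_{ii})\sin^2\theta,\tag{5}$$
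and leaves the other diagonal entries unchanged.

### 1. Reaching every region

Let $\mu$ be the mean of $\Lambda$, and define
$$\eta(\Lambda)=\frac{1}{\lambda_n-\lambda_1}\sum_{1<b<n}|\lambda_b-\mu| .$$

**Theorem 6 (All regions near the threshold).** *If $\Lambda$ is strongly disjoint and $\eta(\Lambda)\le1/2$, then*
$$\frac\pi4\ \le\ \rho(\sigma,\tau)\ \le\ \frac\pi4+\pi\sqrt{\eta(\Lambda)}\qquad\text{for all }\sigma\ne\tau .$$
*For every $n$ and $\varepsilon>0$, there is thus a nonempty open set of spectra for which all these distances are less than $\pi/4+\varepsilon$.*

*Proof.* The lower bound is Theorem 3. Let $H_0$ have constant diagonal. By Fact 1, $d$ has a smooth local section through $H_0$. So every neighborhood of $H_0$ covers a ball about $\beta_C$, and Theorem 5 puts $H_0$ in the closure of every $W_\tau$. It remains to find such an $H_0$ near $s$.

Subtracting a multiple of the identity, assume $\mu=0$. Let $S_+$ and $S_-$ be the sums of $|\lambda_b|$ over the positive and the negative $\lambda_b$ with $1<b<n$. Put
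$$\ell=\lambda_n-S_-=-\lambda_1-S_+=\tfrac12(1-\eta)(\lambda_n-\lambda_1).$$

Start from $s$. For each negative $\lambda_b$ with $1<b<n$ in turn, rotate the plane $(b,n)$ by the acute angle $\theta_b$ with $\tan^2\theta_b=|\lambda_b|/h_{nn}$. Row $b$ has not been touched before, so (5) applies. It makes $h_{bb}=0$ and lowers $h_{nn}$ by $|\lambda_b|$, so $h_{nn}\ge\ell$ throughout. Treat the positive $\lambda_b$ in the same way, using the planes $(1,b)$.

The result has diagonal $(-\ell,0,\dots,0,\ell)$ and $h_{1n}=0$. A rotation by $\pi/4$ in the plane $(1,n)$ turns it into a matrix $H_0$ with zero diagonal.

Let $R$ be the product of all the rotations before the last one. Then $R_{bb}=\cos\theta_b$, while $R_{11}$ and $R_{nn}$ are the products of the cosines in the two groups. Therefore
$$\operatorname{tr}(I-R)\le2\sum_b(1-\cos\theta_b)\le\sum_b\theta_b^2\le\frac{S_++S_-}{\ell}=\frac{2\eta}{1-\eta}\le4\eta .$$
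Write $R=e^\Omega$ with rotation angles $\phi_j\in[0,\pi]$. Then
$$\operatorname{tr}(I-R)=\sum_j4\sin^2(\phi_j/2)\ge4|\Omega|^2/\pi^2 .$$
So $|\Omega|\le\pi\sqrt\eta$, and $\operatorname{dist}(s,H_0)\le\pi/4+\pi\sqrt\eta$.

For the last statement, take the strongly disjoint spectra close to $(-1,0,\dots,0,1)$. ∎

### 2. Regions at distance exactly $\pi/4$

For a set $S$ of positions, let $Z_S$ consist of the matrices in $Sym(\Lambda)$ that agree with $s$ in every row and column outside $S$. This is an invariant copy of $Sym(\{\lambda_i:i\in S\})$, and it carries the flow of that smaller problem.

Let $K$ be the equilibrium obtained from $s$ by a rotation by $\pi/4$ in the plane $(1,n)$. Put $\nu=(\lambda_1+\lambda_n)/2$, and let $\epsilon_b$ be the sign of $\lambda_b-\nu$ for $1<b<n$. Strong disjointness gives $\epsilon_b\ne0$. Define
$$\mathcal C=\{d\in\mathcal A:\ \epsilon_b(d_b-\lambda_b)>0\text{ for }1<b<n\}.$$

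**Lemma 7.** *Let $\Lambda$ be strongly disjoint. Every open neighborhood $U$ of $K$ covers $G=\mathcal C\cap\operatorname{int}C$. Consequently, if $\beta_F\in\mathcal C$, then $K\in\overline{W_\tau}$ for every vertex $d(s_\tau)$ of $F$.*

*Proof.* Use the affine coordinates $y_0=d_1-d_n$ and $y_b=\epsilon_b(d_b-\lambda_b)$ on $\mathcal A$. Their origin is $d(K)$. This point is the midpoint of two vertices that share no proper face, so it lies in $\operatorname{int}C$. Thus $G$ is a convex open set with $d(K)$ in its closure.

*Step 1: a box of degree one.* For small $\kappa>0$, let $O$ be the box of all $c=(c_0,c_2,\dots,c_{n-1})$ with $|c_0|\le\kappa$ and $0\le c_b\le\kappa$. Define $f_0(c)$ as follows. Start from $s$. For $b=2,\dots,n-1$, rotate by $c_b$, in the plane $(b,n)$ if $\epsilon_b>0$ and in the plane $(1,b)$ otherwise. Then rotate the plane $(1,n)$ by $\pi/4+c_0$.

For small $\kappa$ we have $f_0(O)\subset U$. By (5), the diagonal of $f_0(c)$ has coordinates
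$$y_0=p_0(c)\sin2c_0,\qquad y_b=p_b(c)\sin^2c_b,$$
with all $p_i(c)>0$.

Write $\partial O=\partial_0\cup\partial_1$. Here $\partial_0$ is the set where $c_b=0$ for some $1<b<n$, and $\partial_1$ is the set where $\max_i|c_i|=\kappa$. The straight-line homotopy from $y(c)$ to $c$ keeps $\partial_0$ outside $\mathcal C$ and keeps $\partial_1$ away from the origin. So $d\circ f_0$ has degree one at the points of $G$ near $d(K)$.

On $\mathcal A$ we have the identity
$$|d|^2=|d(K)|^2+|d-d(K)|^2+2\sum_{1<b<n}|\lambda_b-\nu|\,y_b .$$
It shows that $|d\circ f_0|>|d(K)|$ on $\partial_1$. Fix $d^*\in G$ so close to $d(K)$ that the degree at $d^*$ is one and $|d\circ f_0|>|d^*|$ on $\partial_1$.

*Step 2: a perturbation that respects the invariant sets.* Let $E(c)=\operatorname{diag}(1,c_2,\dots,c_{n-1},1)$. For a small skew symmetric $\Xi$, put
$$f_\Xi(c)=e^{E(c)\Xi E(c)}f_0(c)\,e^{-E(c)\Xi E(c)} .$$
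Then $f_\Xi(c)\in Z_{S(c)}$, where $S(c)=\{1,n\}\cup\{1<b<n:c_b>0\}$. For small $\Xi$, the image still lies in $U$, the inequality $|d\circ f_\Xi|>|d^*|$ still holds on $\partial_1$, and the degree at $d^*$ is still one.

Fix $S$. The part of $\partial_1$ on which $S(c)=S$ is a finite union of manifolds of dimension at most $|S|-2$. At each of its points, $\Xi\mapsto f_\Xi(c)$ is a submersion into $Z_S$.

Apply Lemma 4(b) to $Z_S$. The initial conditions whose limiting diagonal is interior to the smaller polytope have co-dimension at least $|S|-1$ in $Z_S$. By parametric transversality, almost every small $\Xi$ makes this part of $\partial_1$ avoid them. Fix a $\Xi$ that works for all $S$.

The boundary of each smaller polytope lies in $\partial C$. Indeed, suppose that $k<|S|$ positions of $S$ carry the sum of the $k$ smallest eigenvalues indexed by $S$, the largest of which is $\lambda_j$. Adding the positions $b<j$ outside $S$ gives $\delta_j=0$.

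Hence $\min_k\delta_k$ decreases to zero along every trajectory from $f_\Xi(\partial_1)$. By Dini's theorem the convergence is uniform.

*Step 3: applying the flow.* Put $f^t=\varphi_t\circ f_\Xi$. For every $t\ge0$, the set $d(f^t(\partial_0))$ misses $\mathcal C$, because each $Z_S$ is invariant. Also $|d\circ f^t|>|d^*|$ on $\partial_1$, because $\Psi$ is nondecreasing. So the degree at $d^*$ remains one.

Let $L\subset G$ be compact. By Step 2, $d(f^t(\partial O))$ misses the convex hull of $L\cup\{d^*\}$ for large $t$. The degree is then one throughout $L$, so $U$ covers $G$. The last statement follows from Theorem 5. ∎

**Theorem 8 (Regions at the threshold).** *Let $\Lambda$ be strongly disjoint, and fix $\sigma$.*

*(a) For every set $S$ of at least two positions, there is a $\tau$ such that $s_\tau$ differs from $s_\sigma$ exactly on $S$ and $\rho(\sigma,\tau)=\pi/4$. So at least $2^n-n-1$ regions are at distance $\pi/4$ from $s_\sigma$.*

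*(b) Suppose also that*
$$\frac{\lambda_1+\lambda_n}2<\lambda_2,\qquad \lambda_{n-1}<\frac{\lambda_2+\dots+\lambda_n}{n-1}.\tag{6}$$
*Then $\rho(\sigma,\tau)=\pi/4$ for every $\tau\ne\sigma$ such that $s_\tau$ has $\lambda_1$ in a position where $s_\sigma$ has $\lambda_1$ or $\lambda_n$. There are $2(n-1)!-1$ such $\tau$, and they include the reversal of the order of the eigenvalues.*

*Proof.* Take $s_\sigma=s$. By Theorem 3, $\rho(\sigma,\tau)=\pi/4$ whenever $\tau\neq\sigma$ and $K\in\overline{W_\tau}$.

For (a), we may work inside $Z_S$, and so assume $S=\{1,\dots,n\}$. Let $\lambda_p<\nu<\lambda_{p+1}$. Consider the vertex with $d_1=\lambda_{p+1}$, $d_n=\lambda_p$ and
$$d_b=\lambda_{b-1}\quad(1<b\le p),\qquad d_b=\lambda_{b+1}\quad(p<b<n).$$
It lies in $\mathcal C$ and differs from $d(s)$ in every position. Apply Lemma 7 to this zero-dimensional face.

For (b), the first inequality in (6) makes every $\epsilon_b$ positive. The second puts the centers of the facets $\{d_1=\lambda_1\}$ and $\{d_n=\lambda_1\}$ in $\mathcal C$. Apply Lemma 7 to these two facets. ∎

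To satisfy (6), fix $\lambda_2,\dots,\lambda_{n-1}$, take $\lambda_n$ large, and then take $\lambda_1$ sufficiently negative.

## VI. Spectra with a wide gap

This section shows that the spectral hypothesis of Theorem 6 cannot simply be removed. A small impulse can move only a few diagonal entries across a gap that occupies a fixed fraction of the spectrum.

**Theorem 9.** *Let the eigenvalues be distinct, fix $k$, and put $w=(\lambda_n-\lambda_1)/(\lambda_{k+1}-\lambda_k)$. Suppose that in $q\ge1$ positions, the entries of $s_\sigma$ and $s_\tau$ lie on opposite sides of the gap $(\lambda_k,\lambda_{k+1})$. Then*
$$\rho(\sigma,\tau)\ge\frac{q^{1/4}}{3\sqrt w}.$$

*Proof.* Normalize so that $\lambda_k=0$ and $\lambda_{k+1}=1$. Suppose $H=Qs_\sigma Q^T\in W_\tau$ with $Q=e^\Omega$, and put $\alpha=w|\Omega|^2$. Theorem 3 gives $\alpha>1/2$.

Since $\sum_{i\ne j}Q_{ij}^2\le\|Q-I\|_F^2\le2|\Omega|^2$, the impulse changes the diagonal by at most $2\alpha$ in the $\ell^1$ norm. It preserves the trace, so $\delta_j\le\alpha$ for every $j$. By Lemma 4(a), whose proof needs only distinct eigenvalues, each $\delta_j$ is nonincreasing afterwards.

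The $j$-th smallest diagonal entry is $x_j=\lambda_j+\delta_j-\delta_{j-1}$, where $\delta_0=\delta_n=0$. Its total variation along the trajectory is therefore at most $2\alpha$. Summing this formula over the indices between $j$ and the gap gives
$$\delta_k\ge(k-j+1)\,x_j\quad(j\le k),\qquad \delta_k\ge(j-k)(1-x_j)\quad(j>k).$$
So at most $8\alpha$ of the functions $x_j$ ever visit $[1/4,3/4]$.

The diagonal entries are analytic in time, so they agree piecewise with the $x_j$ in some order. The total distance they travel inside $[1/4,3/4]$ under the flow is thus at most $16\alpha^2$. Each of the $q$ entries must cross this interval, during the impulse or afterwards. Hence
$$q/2\le2\alpha+16\alpha^2\le20\alpha^2 ,$$
and the claim follows because $40^{1/4}<3$. ∎

For two tight clusters of equal size we may take $w\le2$ and $q=n$, which gives $\rho(\sigma,\tau)\ge n^{1/4}/5$. The diameter of $Sym(\Lambda)$ is $O(\sqrt n)$. We do not know the worst-case order between these two bounds.

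## VII. Application to the stochastic gradient flow

We finish with the consequences for Markov models on the $n!$ stable equilibria. They depend on the type of noise.

### Impulsive noise

Suppose the system receives a random impulse at an equilibrium and then relaxes. Let the impulse be uniformly distributed on $\{|\Omega|<R\}$, and let $\Lambda$ be strongly disjoint. Since the regions are open, the transition $\sigma\to\tau$ has positive probability exactly when $\rho(\sigma,\tau)<R$. Therefore:

- for $R\le\pi/4$, the transition matrix is the identity;
- for $R>\pi/4$, each row has at least $2^n-n-1$ positive off-diagonal entries;
- for $\eta(\Lambda)\le1/2$ and $R>\pi/4+\pi\sqrt{\eta(\Lambda)}$, every entry is positive.

So for $n\ge3$, no value of $R$ gives a chain whose moves are exactly the adjacent ones. Our argument is topological and does not estimate how small the positive entries are.

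### Brownian noise

In [5], transition probabilities under small Brownian noise are approximated by means of the control energy. Up to a constant factor, this energy is
$$E(T|\sigma\to\tau)=\min\int_0^T|U|^2dt,$$
subject to $\dot H=[\Gamma(H)+U,H]$, $H(0)=s_\sigma$ and $H(T)=s_\tau$. The minimum exists by the direct method.

It is argued heuristically in [5] that, for every $T$, a non-adjacent transition is negligible compared with the adjacent ones taken together. Lemma 2 proves the corresponding statement about energies. Define
$$E_*(T)=\min\Big\{\int_0^T\Big(\dot\theta^2+\frac{g^4}{16}\sin^24\theta\Big)dt:\ \theta(0)=0,\ \theta(T)=\frac\pi2\Big\}.$$

**Theorem 10.** *Let the eigenvalues be distinct, let $T>0$, and let $\tau\ne\sigma$. Then $E(T|\sigma\to\tau)\ge E_*(T)$. Equality holds if and only if $s_\tau$ is obtained from $s_\sigma$ by exchanging two eigenvalues that differ by $g$. In that case, every optimal path is a rotation in the corresponding coordinate plane.*

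*Proof.* Put $V=\Gamma+U$. Since $\Psi(s_\sigma)=\Psi(s_\tau)$, equation (1) gives
$$\int_0^T|U|^2dt=\int_0^T\big(|V|^2+|\Gamma|^2\big)dt .$$
Let $r_\sigma$ and $r_\tau$ be the distances from $H(t)$ to the two endpoints, and set
$$\theta=\min(r_\sigma,\pi/4)+\max(\pi/4-r_\tau,0).$$
The open balls of radius $\pi/4$ about the endpoints are disjoint by Theorem 3. So $\theta$ runs from $0$ to $\pi/2$, and $|\dot\theta|\le|V|$ almost everywhere. By (3), $|\Gamma|\ge\frac{g^2}4|\sin4\theta|$. This proves the inequality.

Along a rotation by $\theta$ of the coordinate plane carrying $\lambda_i$ and $\lambda_j$, we have
$$|\Gamma|=\tfrac14(\lambda_i-\lambda_j)^2|\sin4\theta| .\tag{7}$$
So equality holds when $|\lambda_i-\lambda_j|=g$.

Conversely, suppose an optimal path has energy $E_*(T)$. Then $\theta$ solves the scalar problem, and $|V|=|\dot\theta|$ almost everywhere. The quantity $\dot\theta^2-\frac{g^4}{16}\sin^24\theta$ is conserved and equals $\dot\theta(0)^2$. It is positive, since otherwise the Euler–Lagrange equation would force $\theta\equiv0$. Hence $\dot\theta>0$, and the path has length $\pi/2$.

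Its endpoints are at least $\pi/2$ apart, so the path is a minimizing geodesic. Its midpoint lies in $\overline{W_\tau}$, and hence outside $W_\sigma$. By Theorem 3(b), the geodesic rotates a coordinate plane. Finally, (7) forces $|\lambda_i-\lambda_j|=g$. ∎

Two eigenvalues that differ by $g$ are consecutive. So for every horizon, each non-adjacent transition costs strictly more energy than the cheapest adjacent one.
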